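# THE FEEDBACK COST OF PARALLEL MASKED GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parallel masked decoder must sometimes consult its own output to decide which positions to fill together. We determine how much information this takes in the worst case. If the goal is a valid output, the cost follows a square law that does not involve the sequence length $n$. For every constraint over a fixed alphabet, an $s$-fold speedup with violation probability $\varepsilon$ needs only $O(s^2/\varepsilon)$ nats of feedback in total, provided $s^2/\varepsilon$ is at most a small multiple of $n$. This order is necessary when $s$ is large and $s^2/\varepsilon$ exceeds a multiple of $\log n$, even with exact predictions. If the goal is the full target law, feedback cannot be compressed in this way. One binary target is sampled exactly in four rounds, yet every accurate decoder with speedup beyond $O(\log^2 n)$ needs $\Omega(n)$ nats. For every fixed $k$, lowering the number of schedule revisions from $k$ to $k-1$ can also raise the depth from constant to nearly linear.

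## 1 INTRODUCTION

Masked diffusion models save rounds by drawing several positions independently from their current predictions (Sahoo et al., 2024; Nie et al., 2025). Independent draws can contradict one another, and random unmasking may need linearly many steps to avoid this (Feng et al., 2025). Anonymous (2027) showed that better advance planning is not enough. Their target has an exact three-round decoder, while schedules that ignore generated values need nearly linear depth to stay in its support.

That result makes generated values a scheduling resource and raises the question of how much of the resource is needed. The same paper gives information lower bounds, but these cannot exceed $O(\log n)$, because its entire dependency pattern is indexed by one short value. They leave open whether other targets need far more feedback, whether one look at the values always suffices, and whether a small budget can serve every target.

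The idea behind our upper bound is that a decoder cannot be surprised often. Suppose batches are proposed at random and generated values are used only to veto unsafe proposals. If safe batches are rare, a shattering inequality shows that further draws quickly reduce the number of feasible partial assignments. That number never increases, so the total cost of the vetoes is bounded. The argument has no counterpart for full-law accuracy, where a decoder can err by missing parts of the target.

The contributions are:

- **A square law for valid generation.** Speedup $s$ at violation probability $\varepsilon$ costs $\Theta(s^2/\varepsilon)$ feedback in the worst case. The upper bound covers every constraint and every predictor that avoids individually impossible symbols.
- **Linear feedback for full-law accuracy.** A four-round binary target requires $\Omega(n)$ feedback even for a polylogarithmic speedup. This is exponentially above the earlier information bounds and is the largest possible order for a constant-round target.
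- **A strict hierarchy of replanning.** For every fixed $k$, the $k$th revision of the schedule can be worth a nearly linear factor in depth.

## 2 Background and Problem

**Parallel masked generation.** There are $n$ sites and $q\ge2$ symbols. A partial assignment is a set of site–symbol pairs with distinct sites. It is *extendible* if it is contained in a member of a nonempty valid set $\mathcal V\subseteq[q]^n$. At a history $h$, write $U(h)$ for the hidden sites and $S_i(h)$ for the symbols $a$ such that $h+(i,a)$ is extendible.

A predictor supplies laws $\mu_i(\cdot\mid h)$. It is *admissible* if $\mu_i(\cdot\mid h)$ is supported on $S_i(h)$ whenever $h$ is extendible. At other histories it is arbitrary. The exact singleton conditionals of a target $P$ are admissible for $\mathcal V=\operatorname{supp}P$, as are their tempered or truncated versions.

In round $t$, a possibly randomized policy chooses a nonempty batch $B_t$ of hidden sites. Their values are then drawn independently from the predictor and are never changed. Let $T$ be the number of rounds and $Q$ the output law. The policy has *speedup* $s$ if $\mathbb ET\le n/s$. Its *violation probability* is $1-Q(\mathcal V)$. As in Anonymous (2027), the policy knows the target and its computation is free. Logarithms are natural, and $c,C$ denote positive absolute constants.

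**Measuring feedback.** The feedback of a policy $\pi$ is the directed information (Massey, 1990) from values to batches:

$$\mathsf F(\pi)=\sum_t I\big(B_t;\,X_{B_1},\dots,X_{B_{t-1}}\mid B_1,\dots,B_{t-1}\big).$$

A *value-oblivious* policy is a mixture of fixed schedules. Let $\mathbb P_\pi$ denote the law of the whole run.

**Lemma 2.1 (Feedback is distance from obliviousness).** We have $\mathsf F(\pi)=\min_{\pi_0}\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_0})$, where $\pi_0$ ranges over value-oblivious policies. Consequently:

1. If an event $G$ has probability at most $e^{-K}$ under every fixed schedule, then $\mathsf F(\pi)\ge K\,\mathbb P_\pi(G)-\log2$.
2. If batches are computed from an independent tape $R$ and a discrete observation transcript $O$, then $\mathsf F(\pi)\le H(O\mid R)$.

*Proof.* The predictor cancels from the likelihood ratio. What remains is minimized when $\pi_0$ draws $B_t$ from its $\mathbb P_\pi$-law given the earlier batches, and the minimum is $\mathsf F(\pi)$. Item 1 is data processing. For item 2, let $\pi_0$ sample $(R,O)$ in advance from their joint law. The likelihood ratio of runs that record $(R,O)$ is then at most $1/\Pr(O\mid R)$. □

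Our feedback lower bounds therefore apply to every bounded observation channel.

**Measuring replanning.** A policy uses at most $k$ *revisions* if it starts with a complete schedule and, at most $k$ times between rounds, replaces the unexecuted part. The times and the replacements may both depend on generated values.

**Earlier work.** Li & Cai (2025) bound the KL error of random unmasking, but such bounds allow almost every output to be invalid at large speedups. Wen et al. (2026) determine the depth of deterministic adaptive rules for several targets under forward KL. Their examples include one-hot blocks and a binary codebook mixture of depth $\Theta(n/\log n)$. Chen & Wang (2026) use the narrow critical windows of random codebooks to prove query lower bounds for unknown targets. We reuse these two mechanisms, together with the tags and hidden routes of Anonymous (2027). Deterministic lower bounds need not survive randomization (Li et al., 2026; Wu, 2026), so we prove ours directly for randomized policies.

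## 3 What Happens When Safe Batches Are Rare?

Fix an extendible history $h$ with $r$ hidden sites and possibly empty lists $L_i\subseteq S_i(h)$. Call $B\subseteq U(h)$ *$L$-safe* if $h\cup\sigma$ is extendible for every partial assignment $\sigma$ of listed symbols to sites in $B$. This is the rectangularity condition of Anonymous (2027), restricted to the lists. Subsets of safe sets are safe. Put

$$W(\theta)=\sum_{B\text{ safe}}\theta^{|B|},\qquad D_L(\theta)=r\log(1+\theta)-\log W(\theta).$$

A *$\theta$-random set* contains each hidden site independently with probability $\theta/(1+\theta)$. It is safe with probability $e^{-D_L(\theta)}$.

**Few safe batches force few feasible assignments.** The next lemma is a weighted form of the classical shattering induction (Karpovsky & Milman, 1978; Pajor, 1985).

**Lemma 3.1 (Weighted shattering).** Let $\mathcal D$ be a downward-closed family of partial assignments on sites $A$, using symbols from nonempty lists $L_i$. Say that $B$ is shattered if $\mathcal D$ contains every listed assignment to $B$. Then

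$$\sum_{\sigma\in\mathcal D}\theta^{|\sigma|}\le\sum_{B\text{ shattered}}\theta^{|B|}\prod_{i\in A\setminus B}\big(1+(|L_i|-1)\theta\big).$$

*Proof.* Induct on $|A|$, the empty case being immediate. Fix $i\in A$. Let $\mathcal D_*$ contain the members that omit $i$, and let $\mathcal D_a=\{\sigma\in\mathcal D_*:\sigma+(i,a)\in\mathcal D\}$. The left side is the sum for $\mathcal D_*$ plus $\theta$ times the sums for the $\mathcal D_a$. Apply the induction hypothesis to each.

For $B\subseteq A-i$, let $e_*$ and $e_a$ indicate shattering by these families. Since $e_a\le e_*$,

$$e_*+\theta\sum_a e_a\le\big(1+(|L_i|-1)\theta\big)e_*+\theta\prod_a e_a .$$

Here $e_*$ and $\prod_ae_a$ indicate that $\mathcal D$ shatters $B$ and $B+i$, respectively. □

**A potential that only decreases.** For a history $g$, let

$$Z_\theta(g)=\sum_{\sigma\text{ on }U(g):\ g\cup\sigma\text{ extendible}}\theta^{|\sigma|}.$$

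Set $\Phi_\theta(g)=\log Z_\theta(g)$ if $g$ is extendible, and $\Phi_\theta(g)=-1$ otherwise. Then $\Phi_\theta(g)\le\theta q|U(g)|$, and $\Phi_\theta$ never increases along a run. The use of a partition function as a progress measure follows the container argument of Campos & Samotij (2024).

**Lemma 3.2 (Rare safety implies available progress).** For any extendible $g\supseteq h$ and $i\in U(g)$, define

$$\alpha_{i,a}=\frac{Z_\theta(g+(i,a))}{Z_\theta(g)},\qquad u_i=\Big[1-\sum_{a\in L_i}(1-\alpha_{i,a})\Big]_+ .$$

Then, with $r$ and $D_L$ evaluated at $h$,

$$\boxed{\ \sum_{i\in U(g)}u_i\le r-D_L(\theta)/\theta.\ }$$

*Proof.* First let $\sigma$ have law $\theta^{|\sigma|}/Z$ on any nonempty downward-closed set family. Given the other elements, an element is either forced absent or present with probability $\theta/(1+\theta)$. Entropy is at least the sum of these conditional entropies, so

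$$\log Z-\mathbb E|\sigma|\log\theta=H(\sigma)\ge\mathbb E|\sigma|\Big(\tfrac{1+\theta}{\theta}\log(1+\theta)-\log\theta\Big).$$

Hence $\mathbb E|\sigma|\le\log Z$.

Now draw $\sigma$ from the weights defining $Z_\theta(g)$, so that $\Pr\{(i,a)\in\sigma\}=\theta\alpha_{i,a}$. Let $A=\{i:u_i>0,\ L_i\ne\varnothing\}$, and let $\sigma'$ be the part of $\sigma$ consisting of listed pairs on $A$. Given $\sigma\setminus\sigma'$, the law of $\sigma'$ has the form just considered, on a family of assignments that are all extendible with $h$. The entropy bound and Lemma 3.1 give

$$\theta\sum_{i\in A}\sum_{a\in L_i}\alpha_{i,a}\le\log W_A+\theta\sum_{i\in A}(|L_i|-1),$$

where $W_A$ sums $\theta^{|B|}$ over safe subsets of $A$. Thus $\theta\sum_{i\in A}u_i\le\log W_A$.

If $z$ sites have empty lists, then $W(\theta)\ge(1+\theta)^zW_A$. Using $\log(1+\theta)\le\theta$ twice,

$$\sum_i u_i\le z+\frac{\log W_A}{\theta}\le\frac{\log W(\theta)}{\log(1+\theta)}\le r-\frac{D_L(\theta)}\theta .\qquad\square$$

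## 4 A Square Law for Valid Generation

### 4.1 One budget for every constraint

**Theorem 4.1 (Square law).** There are absolute constants $c,C>0$ such that:

1. Let $0<\varepsilon\le1$, $s\ge1$ and $q^2s^2/\varepsilon\le cn$. For every valid set and every admissible predictor, some policy has speedup $s$, violation probability at most $\varepsilon$, and
$$\mathsf F\le Cq^2s^2/\varepsilon .$$
With the exact singletons of a target $P$, it also satisfies $\mathrm{KL}(P\|Q)\le Cs\log q$.
2. Let $0<\varepsilon\le1/10$, $s\ge C$ and $C\log n\le s^2/\varepsilon\le cn$. There is a target on 20 symbols for which every policy using exact singletons, with speedup $s$ and violation probability at most $\varepsilon$, has
$$\mathsf F\ge cs^2/\varepsilon .$$

For fixed $q$ and $\varepsilon$, a constant amount of feedback therefore buys any constant speedup on every sufficiently long target. The KL bound has the same order as the general guarantee for random unmasking.

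### 4.2 A policy that only vetoes

The policy runs in phases. A phase has real parameters $m\ge1$, $0<s\le m$ and $0<\varepsilon\le1$, and lasts while $m/2<r\le m$. For $j\ge0$, put

$$\theta_j=16^{-j}\frac sm,\qquad \gamma_j=16^j\frac{\varepsilon}{qs},\qquad\text{so that}\qquad\theta_j\gamma_j\,qm=\varepsilon. \tag{1}$$

At the current history, let $L^j_i=\{a:\mu_i(a\mid h)\ge\gamma_j\}$ and $D_j=D_{L^j}$. One step is as follows.

1. Draw a scale $j$ with probability $2^{-j-1}$, and draw $p$ uniformly from $[\theta_j/2,\theta_j]$.
2. Propose independent $p$-random sets until one is $L^j$-safe.
3. Fill that set.

An empty step costs no round. At a nonextendible history, accept the first proposal and set every $D_j$ to zero. The *reference policy* always accepts the first proposal and is value-oblivious.

Given $j$ and $p$, the accepted batch is *$p$-spread*, meaning that

$$\Pr\{B=J+i\}\le p\Pr\{B=J\}\qquad(i\notin J).$$

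Differentiating $D_j$ gives

$$(1+p)D_j'(p)=r-\frac{1+p}{p}\,\mathbb E|B|\ \ge0, \tag{2}$$

where nonnegativity follows from $\Pr\{i\in B\}\le p/(1+p)$.

### 4.3 Two estimates for one step

Fix an extendible $h$ and a $p$-spread batch $B$. For the analysis, draw values $y_i\sim\mu_i(\cdot\mid h)$ at all hidden sites, independently of one another and of $B$. Put $h'=h\cup y_B$, and let $f$ be the probability that $h'$ is nonextendible.

Let $N(g)=\sum_{i\in U(g)}|S_i(g)|$, which is zero at nonextendible histories. We charge failures to eliminated symbols, in the spirit of Karp et al. (1988).

**Lemma 4.2 (Unlisted symbols rarely cause failure).** If $B$ is always $L$-safe and every unlisted symbol has probability at most $\gamma$, then

$$f\le p\gamma\,\mathbb E[N(h)-N(h')].$$

*Proof.* A failed batch contains an unlisted pair $(i,a)$ with $a\in S_i(h)$. By spreadness, the probability of failing with this pair present is at most

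$$p\gamma\Pr\{i\notin B,\ h'+(i,a)\text{ is nonextendible}\}.$$

On the displayed event, the pair is counted by $N(h)$ but not by $N(h')$. Sum over pairs. □

**Lemma 4.3 (Listed symbols make progress).** If every symbol in the lists $L$ has probability at least $\gamma$, then for every $\theta>0$,

$$\frac{D_L(\theta)}\theta\le r-\frac{\mathbb E|B|}p+rf+\frac{\mathbb E[\Phi_\theta(h)-\Phi_\theta(h')]}{\gamma p}.$$

The batch need not be $L$-safe.

*Proof.* For $0<t<1$, form $J_t$ by keeping each site of $B$ independently with probability $t$. Put $g_t=h\cup y_{J_t}$. For $i\notin J_t$, define $\rho_i=\Pr\{i\in B\mid J_t\}/(1-t)$.

Pair each possible batch containing $i$ with the batch obtained by deleting $i$. Spreadness then gives $\rho_i\le p$. Also $\mathbb E\sum_{i\notin J_t}\rho_i=\mathbb E|B|$. Differentiating in $t$,

$$-\frac{d}{dt}\mathbb E\Phi_\theta(g_t)=\mathbb E\sum_{i\notin J_t}\rho_i\big[\Phi_\theta(g_t)-\Phi_\theta(g_t+(i,y_i))\big].$$

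Suppose $g_t$ is extendible. When $y_i=a$, the bracket is at least $1-\alpha_{i,a}\ge0$, including when $\alpha_{i,a}=0$. Its mean over $y_i$ is therefore at least $\gamma(1-u_i)$. By Lemma 3.2, the conditional mean of the sum is at least

$$\gamma\Big(\sum_i\rho_i-pr+pD_L(\theta)/\theta\Big).$$

If $g_t$ is nonextendible, the sum is zero and this expression is at most $\gamma pr$. That case has probability at most $f$. Integrate over $t$ and rearrange. □

### 4.4 Summing over the run

We now prove Theorem 4.1(1). Sums below range over the steps of one phase. They can first be truncated at a fixed number of steps, and the bounds then pass to the limit by monotone convergence.

**Violations.** The count $N$ starts at no more than $qm$ and never increases. Lemma 4.2 and (1) bound the probability of leaving the extendible histories during the phase by $\varepsilon$.

**Total scarcity of safe batches.** Let $d_j=D_j(\theta_j)/\theta_j$, and let $\Sigma_j$ be the expected sum of $d_j$ over the phase. If $\gamma_j>1$, the lists are empty and $\Sigma_j=0$.

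Otherwise, apply Lemma 4.3 with lists $L^j$ and $\theta=\theta_j$ to a step of scale $j+1$. Since $p\le1$, the average of $(1+p)D'_{j+1}(p)$ over $p$ is at most $4d_{j+1}$. Equation (2) therefore gives

$$d_j\le4d_{j+1}+\mathbb E\Big[\,|B|+m\mathbf 1_{\rm fail}+\frac{32}{\gamma_j\theta_j}\big(\Phi_{\theta_j}(h)-\Phi_{\theta_j}(h')\big)\ \Big|\ h,\text{ scale }j+1\Big].$$

Here $\mathbf 1_{\rm fail}$ marks the step that first makes the history nonextendible. All three terms in the bracket are nonnegative. Over the phase, the first two total at most $2m$. The expected total decrease of $\Phi_{\theta_j}$ is at most $\theta_jqm+\varepsilon\le2\theta_jqm$, by (1). Scale $j+1$ has probability $2^{-j-2}$ at every step, so

$$\Sigma_j\le4\Sigma_{j+1}+2^{j+2}\cdot\frac{65qm}{\gamma_j}.$$

Downward induction yields

$$\Sigma_j\le520\cdot8^{-j}\,qm/\gamma_0. \tag{3}$$

**Feedback.** Given $j$ and $p$, the divergence of the accepted batch from a reference batch is $D_j(p)\le\theta_jd_j$. By (3), the phase contributes at most

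$$\sum_j2^{-j-1}\theta_j\Sigma_j\le520\,q^2s^2/\varepsilon$$

to the divergence between the two runs. Forgetting scales and empty steps can only reduce this divergence.

**Rounds.** Averaging (2) at scale zero gives

$$m/2<r\le4\,\mathbb E[\,|B|\mid h,\text{ scale }0]/\theta_0+4d_0.$$

At most $m$ sites are filled during the phase. Summing and using (3), the expected number of steps is $O(m/s+q^2s/\varepsilon)$.

**Combining phases.** Let $s,\varepsilon$ now be the parameters of the theorem. For $0\le k\le\log_2n$, use

$$m_k=2^{-k}n,\qquad s_k=C_02^{-k/2}s,\qquad\varepsilon_k=2^{-k/4}\varepsilon/7 .$$

Choose $C_0$ large and then $c$ small. Since $C_0s\le\sqrt n$, we have $s_k\le m_k$. All the bounds sum geometrically. The violation probability is at most $\varepsilon$, and

$$\mathbb ET=O\big(n/(C_0s)+C_0q^2s/\varepsilon\big)\le n/s.$$

Lemma 2.1 gives $\mathsf F=O(q^2s^2/\varepsilon)$.

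**Likelihood.** With exact singletons, compare with a run of the same policy that draws each batch from its true joint conditional. That run outputs $P$. As in Ben-Hamu et al. (2025), $\mathrm{KL}(P\|Q)$ is at most its expected sum of within-batch total correlations.

At $h$, the total correlation of $B$ is at most $\sum_{i\in B}I(X_i;X_{B-i}\mid h)$. Spreadness bounds the mean of this sum by

$$p\,\mathbb E\sum_{i\in U(h)\setminus B}I(X_i;X_B\mid h).$$

This is at most $p$ times the expected decrease of $\sum_{i\in U(h)}H(X_i\mid h)$. Phase $k$ thus contributes at most $s_k\log q$, which completes the proof. □

**From information to transmitted bits.** Put the scales and proposals on a shared tape. The accepted index $I$ satisfies $\Pr\{I>1\}\le D_j(p)$ and $\mathbb E\log I\le D_j(p)$. The steps with $I>1$, together with their indices, describe the whole schedule. This takes $O(q^2s^2\varepsilon^{-1}\log n)$ bits in expectation.

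### 4.5 Why less feedback fails

Hide a partition of the sites into groups of size $\ell\asymp s/\varepsilon$. Each group may contain at most one special symbol, and each site draws that symbol with probability of order $1/\ell$.

A schedule of speedup $s$ that ignores the partition places about $s\ell$ pairs from a common group in a common batch. Each pair collides with probability of order $\ell^{-2}$, so a successful policy must avoid most of these pairs. A fixed schedule does so with probability $e^{-\Omega(s\ell)}$. Lemma 2.1 converts this into $\Omega(s^2/\varepsilon)$ feedback. Appendix A gives the proof, including policies that try to delay or bias the choice of partition.

## 5 The Opposite Regime: Full-Law Accuracy

**Theorem 5.1 (Linear feedback and a revision hierarchy).** There is an absolute $c>0$ such that, for all large $n$ and every integer $1\le k\le cn/\log^2n$, some target $P$ on $\{0,1\}^n$ has the following properties under exact singletons.

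1. A policy with $k$ revisions samples $P$ exactly in $k+3$ rounds.
2. Every policy with $\mathrm{TV}(P,Q)\le1/4$ and $\mathbb ET\le cn/(k\log^2n)$ has $\mathsf F\ge cn$.
3. No policy with at most $k-1$ revisions meets the error and round bounds in item 2.

A schedule of $k+3$ rounds has entropy at most $n\log(k+3)$, so item 2 has the optimal order for fixed $k$.

### 5.1 A chain of keys

The construction attaches random codebooks to a pointer-chasing tree, the standard source of round hierarchies (Nisan & Wigderson, 1993). Set

$$a=\Big\lfloor\frac n{100(k+2)}\Big\rfloor,\quad b=\lfloor a/10\rfloor,\quad w=\lceil20\log_2n\rceil,\quad M=\lfloor b/(2w)\rfloor .$$

The nodes of the tree are partial assignments, and the root is empty. Each node $v$ of depth at most $k$ receives a uniformly random *key set* $A_v$ of $a$ sites outside $v$. Its children are its $2^a$ extensions to $A_v$. Nodes of depth $k+1$ are leaves. The *buffer* of a leaf consists of the first $b$ sites outside it, and depends only on its parent.

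Each leaf is *free* with probability $1/2$, and otherwise receives a uniform label $j\in[M]$. For a leaf with label $j$, the first $(2j-1)w$ buffer sites are *open*. The other buffer sites receive uniform stored bits. Each assignment to the open sites receives a uniform stored word on all remaining sites. These choices are made independently and then fixed as part of the target.

To sample $P$, descend the tree by filling key sets with fair bits. At a free leaf, fill everything else with fair bits. At a labeled leaf, fill the open sites with fair bits and copy the stored values.

The exact policy fills the $k+1$ key sets, then the buffer, then the rest. Each batch has a product conditional law. The policy revises after each of its first $k$ rounds, and the last revision determines all three remaining batches. This proves item 1.

### 5.2 Why the chain cannot be bypassed

Until a decoder has nearly filled some leaf, the words with label $j$ have almost no effect on its predictions. They become visible only in one window of $O(\log n)$ draws, and a batch that spans this window almost always loses them. The decoder must therefore stop in many of the $M$ windows or follow the chain. Following the chain costs one revision and $\Omega(a)$ nats per link. Appendix B proves these statements.

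## 6 Conclusion

The feedback needed for parallel masked generation depends on what the decoder must get right. Over a fixed alphabet, avoiding invalid outputs has worst-case cost $\Theta(s^2/\varepsilon)$ in the range of Theorem 4.1. Matching the target law can require linear feedback and every revision used by the exact decoder.

The results are information-theoretic. We do not give an efficient implementation of the veto policy, and the hard targets use large random tables. We have also not shown that the factor $q^2$ is necessary.

## A Proof of the Square-Law Lower Bound

We prove Theorem 4.1(2). Let $c_1,c_3$ be the absolute constants of Lemma A.1 below. Put

$$\eta=\tfrac1{160},\qquad c_2=\eta^2c_1/80,\qquad\beta=\tfrac14\min\{c_3,\tfrac12\},$$

$$\ell=\lfloor c_2s/\varepsilon\rfloor,\quad\gamma=\eta/\ell,\quad K=s\ell,\quad\kappa=\lceil K\rceil,\quad d=\lceil\beta K\rceil .$$

Thus $K=\Theta(s^2/\varepsilon)$. By choosing the theorem's constants, we may take $s$, $\ell$, $K/\log n$ and $n/K$ as large as needed. Assume that $2\ell$ divides $n$. Padding with constant sites handles other lengths and changes only constants.

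### A.1 The target

Fix vectors $f_1,\dots,f_n\in\mathbb F_5^\kappa$. For each $z\in\mathbb F_5^\kappa$, fix a partition $H_z$ of the sites into groups of size $\ell$. Draw a uniform seed $z$. Each site holds three components, which gives 20 symbols:

- Its *tag* is $\langle f_i,z\rangle$.
- Its *guard* is a bit. Sites $2j-1$ and $2j$ share one fair bit, independently of everything else.
- Its *payload* is a bit. Independently in each group of $H_z$, the all-zero pattern has weight $1$, each pattern with a single one has weight $\gamma$, and other patterns are forbidden.

Given the seed and an extendible history, a hidden payload equals one with probability at most $\gamma$. If its group has no revealed one, this probability is at least $\gamma/2$.

A batch is *late* if at least $n/4$ sites were filled before it. A fixed schedule $\mathcal B$ is *short* if it has at most $20n/s$ rounds and its late batches contain at least $n/4$ sites. For a partition $H$ and a set of marked sites, define

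$$Y=\sum_{B\text{ late}}\ \sum_{\Gamma\in H\text{ without marks}}\big\lfloor|B\cap\Gamma|/2\big\rfloor .$$

Mark sites independently with probability $\gamma$. Let $\varphi_{\mathcal B}(H)$ be the probability that there are at most $20\gamma n$ marks and $Y\le c_1K$.

### A.2 One table works for all schedules

We use the following consequence of McDiarmid (2002). Let $Y\ge0$ be a function of a uniform permutation. Suppose a transposition changes $Y$ by at most $2$, and whenever $Y=y$, some $2y$ entries certify $Y\ge y$. Then $\Pr\{Y\le\mathbb EY/2\}\le Ce^{-c\mathbb EY}$.

**Lemma A.1 (Random partitions are crowded).** There are absolute $c_1,c_3>0$ such that, whenever $\ell\ge2$ and $s$ and $n/K$ are large, every short schedule satisfies $\mathbb E\varphi_{\mathcal B}(H)\le Ce^{-c_3K}$ for a uniform partition $H$.

*Proof.* Fix at most $20\gamma n$ marks and expose their groups, which cover at most $n/8$ sites. The other $n'\ge7n/8$ sites are uniformly partitioned, and at least $n/8$ of them lie in late batches.

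Put $b=\lfloor s/320\rfloor\ge2$. These late sites contain at least $n/(16b)$ disjoint chunks of size $b$, each inside one batch. The intersection size $X$ of a chunk with a given group is hypergeometric. Since $b\ell/n$ is small,

$$\Pr\{X\ge2\}\ge\mathbb E\tbinom X2-2\,\mathbb E\tbinom X3\ge(b\ell/n)^2/16 .$$

Summing over chunks and the $n'/\ell$ groups gives $\mathbb EY\ge2c_1K$ for an absolute $c_1$. The statistic $Y$ satisfies both hypotheses of the concentration inequality. □

Write $\lambda_z(x)$ for the probability of a partial payload pattern $x$ given $z$. Let $\bar\lambda(x)$ be the mean of this probability over a uniform partition.

**Lemma A.2 (A good table).** The vectors and partitions can be chosen so that:

- (a) every set of at least $n/4$ vectors has rank $\kappa$;
- (b) every set of $2\kappa$ vectors has rank greater than $\kappa-d$;
- (c) if $x$ has at most $2\kappa$ sites and at most $40\kappa\gamma$ ones, and $E$ is a set of at least $5^d$ seeds defined by prescribing some tags, then $|E|^{-1}\sum_{z\in E}\lambda_z(x)=(1\pm n^{-2})\bar\lambda(x)$;
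- (d) every short schedule satisfies $5^{-\kappa}\sum_z\varphi_{\mathcal B}(H_z)\le Ce^{-c_3K}+2^{-\kappa}$.

*Proof.* Choose everything independently and uniformly. Hoeffding's inequality and a union bound over nonzero seeds show that (a) fails with probability at most $5^\kappa e^{-n/200}$. There are at most $5^{\kappa d}$ subspaces of codimension $d$, so (b) fails with probability at most $n^{2\kappa}5^{\kappa d}5^{-2\kappa d}$.

For (c), suppose $x$ has $o$ ones. Always $\lambda_z(x)\le\gamma^o$. Since $o\ell\le n/4$, the ones fall in distinct groups with probability at least $2^{-o}$. In that case $\lambda_z(x)\ge(\gamma/2)^o(1-\gamma)^{2\kappa}$. Hence, for large $\ell$,

$$\bar\lambda(x)/\gamma^o\ge e^{-60\kappa\gamma}\ge e^{-d/4}.$$

Chernoff's bound gives failure probability at most $2\exp(-5^de^{-d/4}/(3n^4))\le e^{-n^2}$ for each of at most $18^n$ pairs $(x,E)$.

For (d), Lemma A.1 and Hoeffding's inequality give failure probability at most $\exp(-2(5/4)^\kappa)$ for each of at most $n^n$ schedules. The four failure bounds sum to less than one. □

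### A.3 An event that requires feedback

Enrich each draw by an independent mark of probability $\gamma$. At an extendible history, draw the tag, then the mark, then the payload and guard, allowing payload one only at a marked site. This can reproduce the exact singleton, because the payload probability given the tag is at most $\gamma$. Policies do not see the marks, so likelihood ratios between policies are unchanged and Lemma 2.1 still applies.

Let $G$ be the event that:

- the output is valid and the realized schedule is short;
- there are at most $20\gamma n$ marks, with at most $40\kappa\gamma$ among the first $2\kappa$ draws;
- $Y\le c_1K$ for the partition of the output's seed.

**A successful policy reaches $G$.** By Markov's inequality, the round bound and the two mark bounds each fail with probability at most $1/20$.

Selecting both sites of an untouched guard pair causes failure with probability at least $1/2$. The policy therefore does so at an extendible history with probability at most $2\varepsilon$. On any other valid run, consider the last batch that is not late. More than $n/4$ guard pairs are untouched when it begins, and each retains a hidden site afterward. These sites lie in late batches.

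In a late round at an extendible history, (a) determines the seed. Pair up the selected sites within each group that has no revealed one. Expose these pairs in order throughout the run, stopping at the first pair with two ones. Each exposed pair causes such a failure with conditional probability at least $\gamma^2/4$, and a valid run exposes at least $Y$ pairs. Hence $\mathbb E[Y\mathbf 1_{\rm valid}]\le4\varepsilon/\gamma^2$, and

$$\Pr\{\text{valid},\ Y>c_1K\}\le\frac{4\varepsilon\ell}{\eta^2c_1s}\le\frac1{20}.$$

Altogether, $\mathbb P_\pi(G)\ge1-3\varepsilon-1/5\ge1/2$.

**A fixed schedule rarely reaches $G$.** Only short schedules matter. Call a draw *fresh* if its vector lies outside the span of all earlier ones. By (b), the first $\kappa-d$ fresh draws occur among the first $2\kappa$ draws.

On $G$, each of these belongs to a round that starts with tag rank at most $\kappa-d-1$ and at most $40\kappa\gamma$ ones. Applying (c) to its five possible tags bounds each tag probability by $\frac15(1+n^{-2})/(1-n^{-2})$. The product of all tag probabilities along the run is thus at most $2\cdot5^{d-\kappa}$.

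For a fixed seed and fixed marks, the payload and guard factors sum to at most one. By (d) and the choice of $\beta$,

$$\mathbb P_{\mathcal B}(G)\le2\cdot5^{d-\kappa}\sum_z\varphi_{\mathcal B}(H_z)\le e^{-\Omega(K)}.$$

Lemma 2.1 now gives $\mathsf F(\pi)=\Omega(K)=\Omega(s^2/\varepsilon)$. □

## B Proof of the Full-Law Lower Bounds

We prove items 2 and 3 of Theorem 5.1, in the notation of Section 5.1. Taking $c$ small makes $a/\log^2n$ as large as needed. Put

$$t_j=(k+1)a+2jw\qquad(0\le j\le M),$$

so that $t_M\le n/100$. Let $\mathcal C_j$ be the set of words produced by leaves with label $j$. Each such word has probability $2^{-t_{j-1}-w}$. For a partial assignment $\sigma$, define

$$\Lambda_*(\sigma)=2^{|\sigma|+1}P(\sigma,\text{ free}),\qquad\Lambda_j(\sigma)=2^{|\sigma|+1}M\,P(\sigma,\text{ label }j).$$

Then

$$2^{|\sigma|+1}P(\sigma)=\Lambda_*(\sigma)+\frac1M\sum_j\Lambda_j(\sigma). \tag{4}$$

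Each $\Lambda$ is the average of its values at the two extensions of $\sigma$ to any hidden site.

For a node $v$ consistent with $\sigma$, let $u(v,\sigma)$ count the sites of $v$ outside $\sigma$. Its *weight* $2^{-u(v,\sigma)}$ is the probability that a uniform completion of $\sigma$ extends $v$. The weights at each depth sum to one. A set $S$ *covers* a nonleaf node $v$ if $|A_v\cap S|>a/2$.

### B.1 Two properties of the random tree

**Lemma B.1.** The target can be chosen so that:

- (a) if every leaf consistent with $\sigma$ has $u(v,\sigma)\ge2b$, then $\Lambda_*(\sigma)=1\pm n^{-2}$, and $\Lambda_j(\sigma)=1\pm n^{-2}$ whenever $|\sigma|\le t_{j-1}$;
- (b) for every $\sigma$, every $S$ with $|S|\le n/100$, and every $1\le i\le k$, the consistent depth-$i$ nodes that have $u(v,\sigma)\ge a/2$ and are covered by $S$ have total weight at most $4n2^{-a/2}$.

*Proof.* For (a), condition on the tree. For a consistent leaf $v$, let $e_v$ count the sites of $\sigma$ that would be stored buffer sites under label $j$. Put

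$$X_v=2^{e_v-u(v,\sigma)}\,\mathbf 1\{v\text{ has label }j\text{ and its stored buffer bits agree with }\sigma\}.$$

These variables are independent and at most $2^{-b}\le n^{-20}$, and their sum has mean $1/(2M)$. By Chernoff's bound, the sum is within relative error $n^{-3}$ of its mean, except with probability $e^{-n^2}$.

Now condition also on the labels and stored buffer bits. The number of words in $\mathcal C_j$ extending $\sigma$ is a sum of independent indicators with mean

$$2^{t_{j-1}+w-|\sigma|}\sum_vX_v\ge n^{19}.$$

A second Chernoff bound gives the estimate for $\Lambda_j$. The estimate for $\Lambda_*$ follows by applying Chernoff's bound to the total weight of free leaves. Take a union bound over $j$ and the $3^n$ choices of $\sigma$.

For (b), condition on the key sets above depth $i$. Nodes at depth $i$ are then covered independently, each with probability at most $2^a99^{-a/2}\le4^{-a}$. After multiplication by $2^{a/2}$, the weight in question is a sum of independent variables in $[0,1]$ with mean at most one. It exceeds $4n$ with probability at most $2^{-4n}$. There are at most $n6^n$ triples $(\sigma,S,i)$. □

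### B.2 Skipped windows lose their words

List the draws one at a time, using a fixed order within each batch, and let $\sigma_t$ contain the first $t$ draws. Window $j$ is the interval $t_{j-1}\le t<t_j$. Let $\tau$ be the earlier of $t_M$ and the first time that one of these alarms occurs:

- **Exposure:** some leaf consistent with $\sigma_t$ has $u(v,\sigma_t)\le2b$.
- **Survival:** $t=t_j$ and $\Lambda_j(\sigma_t)>0$, for some $j\ge1$.
- **Growth:** a round starts at a time $t$ in window $j$ with $\Lambda_j(\sigma_t)>M/w$.

Let $\mathcal E$ be the event of exposure at time $\tau$.

Consider a round that starts at a history $\sigma$ before $\tau$. Lemma B.1(a) applies to $\sigma$ and to its one-site extensions. If the round starts in window $j$, the earlier labels contribute zero to (4), and the later labels and the free term are nearly constant. Moreover, one extension at most doubles $\Lambda_j$. Each singleton probability is therefore at most $(1+2/w)/2$. For rounds starting before $t_0$, the bound is $(1+5n^{-2})/2$.

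Suppose the run enters window $j$ with no earlier alarm and no exposure. Then $\Lambda_j\le2$ at entry, and

$$\Lambda_j(\sigma_t)\,(1+2/w)^{-(t-t_{j-1})},$$

stopped at $\tau$, is a nonnegative supermartingale for $t_{j-1}\le t\le t_j$. The conditional probability that $\Lambda_j$ reaches a level $\lambda$ by time $\min\{\tau,t_j\}$ is at most $2e^4/\lambda$.

Survival requires $\Lambda_j\ge2^w$. Growth requires $\Lambda_j>M/w$ and a round starting in window $j$. Whether some round starts there is already determined at time $t_{j-1}$, because the end of the current batch is known. At most $T$ windows contain the start of a round. Hence

$$\Pr\{\text{some alarm occurs}\}\le\Pr(\mathcal E)+2e^4\frac wM\,\mathbb ET+o(1).$$

Without an alarm, the output lies outside $\bigcup_j\mathcal C_j$. Lemma B.1(a) at the empty history gives this union target mass at least $1/2-n^{-2}$. Therefore

$$\mathrm{TV}(P,Q)\ge\frac12-\Pr(\mathcal E)-O\Big(\frac{k\log^2n}{n}\,\mathbb ET\Big)-o(1).$$

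For small $c$, the error and round bounds of the theorem force

$$\Pr(\mathcal E)\ge1/8. \tag{5}$$

### B.3 Exposure needs linear feedback and every revision

Compare the run stopped at $\tau$ with the same policy reading its values from a uniform word $Y\in\{0,1\}^n$. At most $b$ draws before $\tau$ belong to rounds starting at or after $t_0$. The singleton bounds above therefore give a likelihood ratio of at most $2^{b+1}$.

Let $v_0,\dots,v_{k+1}$ be the path of $Y$ in the tree, and let $\mathcal X=\{u(v_{k+1},\sigma_\tau)\le2b\}$. Given exposure in the uniform run, $\mathcal X$ has probability at least $2^{-2b}$. Thus

$$\Pr(\mathcal E)\le2^{3b+1}\Pr\nolimits_{\rm unif}(\mathcal X). \tag{6}$$

**Feedback.** For a fixed schedule, let $S$ be its first $t_M$ sites. Since $2b<a/2$, the event $\mathcal X$ forces $S$ to cover all of $v_1,\dots,v_k$. Apply Lemma B.1(b) successively with $\sigma=v_{i-1}$. Together with (6), this gives

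$$\Pr(\mathcal E)\le2^{3b+1}\big(4n2^{-a/2}\big)^k\le2^{-ka/10}=e^{-\Omega(n)}.$$

Lemma 2.1 and (5) prove item 2.

**Revisions.** A policy with at most $k-1$ revisions has at most $k$ stages, each following one plan. Stop at $\tau$ and add empty stages if needed. Let $\sigma^i$ be the history after stage $i$, with $\sigma^0=\varnothing$. Let $S_i$ be the first $t_M$ sites under the plan of stage $i$, including those already filled. This set is known when the stage begins and contains the sites of $\sigma^i$.

Initially $u(v_1,\sigma^0)=a$, whereas on $\mathcal X$ we have $u(v_{k+1},\sigma^k)<a/2$. Hence some $1\le i\le k$ satisfies

$$u(v_i,\sigma^{i-1})\ge a/2\qquad\text{and}\qquad u(v_{i+1},\sigma^i)<a/2 .$$

The second inequality implies that $S_i$ covers $v_i$. At the start of stage $i$, the unread bits of $Y$ are uniform, so Lemma B.1(b) bounds the probability of this event by $4n2^{-a/2}$. By (6),

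$$\Pr(\mathcal E)\le2^{3b+1}\cdot4kn\,2^{-a/2}=o(1).$$

This contradicts (5) and proves item 3. □
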